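\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Greedy Matchings in Consistency Graphs \\ with Checksum-Ordered Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SMN}{\mathrm{SMN}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}

\maketitle

\begin{abstract}
The greedy matching between the concepts of a class $C \seq 2^X$ and the
labeled samples consistent with them depends on an ordering of the concepts
and on an ordering of the samples. Of the latter, one usually demands only
that small samples precede large ones. We ask how samples of \emph{equal}
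size should be ordered, and we propose to sort them by the sum of their
instances modulo $n = |X|$. The cost of a matching is the size of the largest
sample it uses. Let $s$ be the minimum cost of a matching that saturates $C$.
Simon showed that some ordering of $C$, derived from an optimal matching,
makes the greedy matching optimal. We show that, with the checksum ordering
and for large $n$, all but an exponentially small fraction of the orderings
of $C$ lead to cost at most $s+1$, and every ordering of $C$ leads to cost
$s + O(\log s)$. This holds for all classes $C$ simultaneously. No ordering
of the samples achieves $s$ in place of $s+1$, and no online procedure,
greedy or not, achieves $s + o(\log s)$. With another simple rule for
breaking ties, the cost can be $s + \Omega(\sqrt{s})$ for almost all
orderings of $C$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $X = \{0,\ldots,n-1\}$, and let $C \seq 2^X$ be a class of
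\emph{concepts} $c: X \to \{0,1\}$. A \emph{sample} $S$ is a set of labeled
examples $(x,b) \in X \times \{0,1\}$ with pairwise distinct instances $x$.
The set of these instances is denoted by $\dom(S)$. In the \emph{consistency
graph}, $c \in C$ is adjacent to $S$ iff $c(x) = b$ for all $(x,b) \in S$.
A $C$-saturating matching in this graph gives each concept a sample of its
own by which it can be taught. The \emph{cost} of a matching is the size of
the largest matched sample. The minimum cost of a $C$-saturating matching is
the \emph{saturating matching number} $\SMN(C)$; see~\cite{ST2025}.

Call a linear ordering of all samples \emph{admissible} if smaller samples
precede larger ones. Given an admissible ordering and a linear ordering of
$C$, the \emph{greedy matching}~\cite{FGHHT2024,S2024} arises when the
concepts, one after the other, take the first consistent sample that is still
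free.\footnote{Letting the samples choose, or mixing the two procedures,
yields the same matching~\cite[Theorem~2.2]{S2024}. It saturates $C$ because
every concept has a private sample of size $n$.}
Simon~\cite[Corollary~3.2]{S2024} proved that, for every admissible ordering,
there is an ordering of $C$ for which the greedy matching has cost $\SMN(C)$.
This ordering of $C$ is read off from an optimal matching, and the order of
samples of equal size plays no role.

We turn the question around. \emph{Can the samples be ordered once and for
all, without knowing $C$, so that the ordering of the concepts hardly
matters?} The answer is yes. Define the \emph{checksum} of a sample $S$ as
\[
\Bigl(\sum_{x \in \dom(S)} x\Bigr) \bmod n \enspace .
\]
A \emph{checksum ordering} is an admissible ordering in which samples of
equal size are sorted by increasing checksum. The remaining ties may be
broken arbitrarily.

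\begin{example}
For $n=5$, the samples of size $2$ come in five blocks. Their sets of
instances are
\[
\{1,4\},\{2,3\} \ \big|\ \{0,1\},\{2,4\} \ \big|\ \{0,2\},\{3,4\} \ \big|\
\{0,3\},\{1,2\} \ \big|\ \{0,4\},\{1,3\} \enspace .
\]
Each block contains all four labelings of both of its sets.
\end{example}

The previously known upper bounds do not distinguish between admissible
orderings. Simon and Telle~\cite{ST2025} showed that every greedy matching
has cost at most $2 \cdot \SMN(C)$ if $\SMN(C) \le n/5$. For $C = 2^X$ and
large $n$, where the optimum is below $0.23n$, they obtained the bound
$\lceil 0.83n \rceil$. Ferri et al.~\cite{FGHHT2024} showed that greedy and
optimal matchings can be arbitrarily far apart when examples have varying
sizes. Ordering one side of a bipartite graph against an adversary who orders
the other side is also the subject of~\cite{EFF2018}. There, the graph is
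known in advance and the objective is the size of the matching.

\bigskip\noindent
With $s = \SMN(C)$ and $n$ large, our results read as follows:
\begin{enumerate}
\item
For every checksum ordering and every class $C$, all but a fraction
$e^{-n/200}$ of the orderings of $C$ yield a greedy matching of cost at most
$s+1$ (Theorem~\ref{th:typical}). No admissible ordering allows one to drop
the summand $1$ (Theorem~\ref{th:plus-one}).
\item
For every checksum ordering and every class $C$ with $s \ge 1$, all orderings
of $C$ yield cost at most $s + \lceil \log_3 s \rceil + 3$
(Theorem~\ref{th:worst}). Every admissible ordering, and even every
randomized online procedure, can be forced to cost
$s + \frac29 \log s - O(1)$ (Theorem~\ref{th:online}). Thus the smallest
excess that can be guaranteed is $\Theta(\log s)$. We do not determine the
constant factor.
\item
If ties are broken by reading the positive examples as a binary number, then
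there are classes for which almost all orderings yield cost
$s + \Omega(\sqrt{s})$ (Theorem~\ref{th:bad}). So the two upper bounds do
depend on the tie-breaking rule.
\end{enumerate}

\begin{description}
\item[Conventions:] We write $\log$ for $\log_2$ and $H$ for the binary
entropy function. ``Large'' means larger than a suitable universal constant,
and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal too.
\end{description}

\section{Expanding Blocks and Greedy Matchings} \label{sec:blocks}

This section deals with an arbitrary finite bipartite graph $G = (L,R,E)$ in
which $R$ is linearly ordered. We bound the number of vertices of $L$ that
pass a sequence of blocks of $R$ without finding a partner, first for every
ordering of $L$ (Section~\ref{subsec:arbitrary}) and then for a random one
(Section~\ref{subsec:random}).

\subsection{Arbitrary Orderings of $L$} \label{subsec:arbitrary}

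Let $\Gamma(U)$ be the set of neighbors of $U \seq L$. A set $B \seq R$ is
\emph{$\varepsilon$-expanding}, where $\varepsilon>0$, if
$|\Gamma(U) \cap B| \ge \varepsilon |U|$ for all $U \seq L$. Sets
$B_1,\ldots,B_T \seq R$ form a \emph{block sequence} if, for $i<j$, every
vertex of $B_i$ precedes every vertex of $B_j$.

Fix an ordering of $L$. Let the vertices of $L$ arrive in this order, each
occupying its first free neighbor if there is one. Let $U_i$ consist of those
$x \in L$ that are matched neither with a vertex of
$B_1 \cup\ldots\cup B_i$ nor with a vertex preceding one of these. Then
$L = U_0 \supseteq U_1 \supseteq\ldots\supseteq U_T$, and the following holds:
\begin{itemize}
\item[(a)] When $x \in U_i$ arrives, all its neighbors in $B_i$ are occupied.
\item[(b)] The partner of a matched vertex of $B_i$ lies in $U_{i-1} \sm U_i$.
\end{itemize}
Consequently
\begin{equation} \label{eq:step}
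|U_{i-1}| - |U_i| \ge |\Gamma(U_i) \cap B_i| \enspace .
\end{equation}
This gives the following bound.\footnote{The argument is a standard one. For
$\varepsilon=1$ it is the halving argument in~\cite[Section~2.3]{MRS2009};
see also~\cite{ANR1995}.}

\begin{lemma} \label{lem:arbitrary}
For a block sequence of $T$ $\varepsilon$-expanding sets and every ordering
of $L$, we have $|U_T| \le |L| (1+\varepsilon)^{-T}$.
\end{lemma}

\subsection{Random Orderings of $L$} \label{subsec:random}

If $\varepsilon T$ is a constant, then Lemma~\ref{lem:arbitrary} gains only a
constant factor. For a random ordering, the gain is exponential in $T$ as
soon as this constant exceeds $1$.\footnote{It is known from online
allocation and load balancing that greedy rules become nearly optimal under
random arrivals when capacities are large~\cite{MOZ2012,M2017}.
Lemma~\ref{lem:random} is a statement of this kind. In our setting the blocks
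need not be copies of each other, and the precise rate will matter.}

\begin{lemma} \label{lem:random}
For a block sequence of $T$ $\varepsilon$-expanding sets, a uniformly random
ordering of $L$ and every $\theta \ge 0$, we have
$\Ex|U_T| \le |L| \, e^{\theta} (1+\varepsilon\theta)^{-T}$.
\end{lemma}

\begin{proof}
We use a familiar monotonicity property (compare~\cite{KVV1990}): deleting a
vertex from the sequence of arrivals can only shrink the set of occupied
vertices. Indeed, suppose that the occupied set $O'$ of the shortened run is
contained in the occupied set $O$ of the full run, and that the next vertex
takes $y$ in the shortened run. Then either $y \in O$, or $y$ is the first
free neighbor in the full run as well. So the inclusion persists.

Give the vertices $x \in L$ independent uniform arrival times
$t_x \in [0,1]$, and set
\[
u_i(t) = \Ex\,|\{x \in U_i: t_x < t\}| \enspace .
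\]
This is a polynomial in $t$ with $u_i(0) = 0$ and
$u_i'(t) = \sum_{x \in L} \Pr[x \in U_i \mid t_x = t]$. For $i \ge 1$, let
$W_i(t)$ be the set of all $x \in L$, whether they have arrived or not, whose
neighbors in $B_i$ are all occupied at time $t$.

By (a), $\Pr[x \in U_i \mid t_x = t]$ is at most the probability that the run
on $\{x' \neq x: t_{x'} < t\}$ occupies all neighbors of $x$ in $B_i$. This
event does not depend on $t_x$. By monotonicity it implies $x \in W_i(t)$,
whatever the value of $t_x$ is. Hence $u_i'(t) \le \Ex|W_i(t)|$.

Since $B_i$ is $\varepsilon$-expanding, at least $\varepsilon|W_i(t)|$ of its
vertices are occupied at time $t$. Together with (b), this yields
\[
\varepsilon\, u_i'(t) \le u_{i-1}(t) - u_i(t) \enspace .
\]
We now show $u_i(t) \le |L| e^{\theta t}(1+\varepsilon\theta)^{-i}$ by
induction on $i$. The case $i=0$ is clear. For $i \ge 1$, the last inequality
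says that $(e^{t/\varepsilon}u_i)' \le e^{t/\varepsilon}u_{i-1}/\varepsilon$.
Therefore
\[
e^{t/\varepsilon} u_i(t) \le
\frac{|L|}{\varepsilon(1+\varepsilon\theta)^{i-1}}
\int_0^t e^{(\theta+1/\varepsilon)\tau}\,d\tau \le
\frac{|L|\, e^{(\theta+1/\varepsilon)t}}{(1+\varepsilon\theta)^{i}} \enspace .
\]
The lemma is the case $i=T$ and $t=1$.
\end{proof}

\section{Upper Bounds for Checksum Orderings} \label{sec:upper}

We return to consistency graphs. In Section~\ref{subsec:counting} we show
that the samples of a given size and checksum form an expanding set. The two
upper bounds are derived in Sections~\ref{subsec:typical}
and~\ref{subsec:worst}.

\subsection{Counting Consistent Samples} \label{subsec:counting}

For $U \seq 2^X$ and $A \seq X$, let $U_{|A}$ be the set of restrictions to
$A$ of the concepts in $U$. Let $\Gamma_k(U)$ be the set of samples of size
$k$ in $\Gamma(U)$, and let
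\[
N_k(U) = |\Gamma_k(U)| = \sum_{|A|=k} |U_{|A}| \enspace .
\]
By Hall's theorem,
\begin{equation} \label{eq:hall}
\SMN(C) \le s \quad\Longleftrightarrow\quad
|U| \le \sum_{k=0}^s N_k(U) \ \mbox{ for all } U \seq C \enspace .
\end{equation}
A sample in $\Gamma_k(U)$ has between $n-k$ and $2(n-k)$ extensions in
$\Gamma_{k+1}(U)$, and a sample in $\Gamma_{k+1}(U)$ has $k+1$ subsamples of
size $k$. Thus
\begin{equation} \label{eq:ratio}
\frac{n-k}{k+1} N_k(U) \le N_{k+1}(U) \le \frac{2(n-k)}{k+1} N_k(U) \enspace .
\end{equation}
In particular,
\begin{equation} \label{eq:three-eight}
N_{k+1}(U) \ge 3 N_k(U) \ \mbox{ if } k+1 \le n/4 \enspace , \qquad
N_{k+1}(U) \le 8 N_k(U) \ \mbox{ if } k \ge n/5 \enspace .
\end{equation}
Shearer's inequality~\cite{CGFS1986} states that
$|U|^r \le \prod_i |U_{|A_i}|$ whenever every instance lies in at least $r$
of the sets $A_i$. Apply it to all $k$-subsets of $X$ and bound the geometric
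mean by the arithmetic mean. For $U \neq \eset$, this gives
\begin{equation} \label{eq:shearer}
N_k(U) \ge \binom{n}{k} |U|^{k/n} \enspace .
\end{equation}

\begin{remark}[compare~\cite{MSSZ2022}] \label{rem:023}
For large $n$, every $C \seq 2^X$ satisfies $\SMN(C)+1 \le 0.23n$. To see
this, take $k = \lceil 0.229n \rceil$. Since $H(0.229) + 0.229 > 1$, we get
$N_k(U) \ge \binom{n}{k} 2^{k-n} |U| \ge |U|$ from~(\ref{eq:shearer}).
\end{remark}

Let $B_{k,r}$ be the set of samples of size $k$ and checksum $r$. Under a
checksum ordering, $B_{k,0},\ldots,B_{k,n-1}$ is a block
sequence.\footnote{The partition of the $k$-subsets of $X$ by their sum
modulo $n$ was used by Graham and Sloane~\cite{GS1980} to construct
constant-weight codes.}

\begin{lemma} \label{lem:checksum}
For $2 \le k \le n/2$, every $r$ and every $U \seq 2^X$, we have
\[
|\Gamma(U) \cap B_{k,r}| \ge \frac{n-2k+2}{k(k-1)} \cdot N_{k-2}(U) \enspace .
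\]
\end{lemma}

\begin{proof}
Fix $A' \seq X$ of size $k-2$. There are $n$ ordered pairs $(x,y) \in X^2$
such that $x+y+\sum_{z \in A'} z \equiv r \pmod n$. At most $2(k-2)$ of them
have a component in $A'$, and at most two have $x=y$. Each of the remaining
pairs gives a $k$-set $A = A' \cup \{x,y\}$ with sum $r$ modulo $n$ and with
$|U_{|A}| \ge |U_{|A'}|$. Each such $A$ arises from $k(k-1)$ triples
$(A',x,y)$. Now sum over $A'$.
\end{proof}

\subsection{Almost All Orderings of the Concepts} \label{subsec:typical}

\begin{theorem} \label{th:typical}
Let $n$ be large and fix a checksum ordering. For every class $C \seq 2^X$,
the fraction of orderings of $C$ whose greedy matching has cost greater than
$\SMN(C)+1$ is at most $e^{-n/200}$.
\end{theorem}

\begin{proof}
Let $s = \SMN(C)$. If $s=0$, then $|C| \le 1$ and the cost is $0$. So let
$s \ge 1$ and $p = (s+1)/n$. By Remark~\ref{rem:023}, $p \le 0.23$. We work
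with the block sequence $B_{s+1,0},\ldots,B_{s+1,n-1}$ and the associated
sets $C = U_0 \supseteq\ldots\supseteq U_n$. Set
\[
\lambda = \begin{cases} 1.6 & \mbox{if } p \le 0.2 \enspace , \\
1.25 & \mbox{if } 0.2 < p \le 0.23 \enspace . \end{cases}
\]
\begin{description}
\item[Claim 1:] Each of the $n$ blocks is $(\lambda/n)$-expanding.
\end{description}
Let $U \seq C$. By~(\ref{eq:ratio}), $N_{k-1}(U) \le \frac{s}{n-s}N_k(U)$ for
$1 \le k \le s$. So~(\ref{eq:hall}) and~(\ref{eq:ratio}) give
\[
|U| \le N_s(U) + \sum_{k=0}^{s-1} N_k(U) \le
\left( \frac{2(n-s+1)}{s} + \frac{n-s}{n-2s} \right) N_{s-1}(U) \enspace .
\]
By Lemma~\ref{lem:checksum} with $k=s+1$, the blocks are therefore
$\varepsilon$-expanding, where
\[
n\varepsilon =
\frac{n(n-2s)}{(s+1)\left(2(n-s+1) + \frac{s(n-s)}{n-2s}\right)} \ge
\bigl(1-O(1/n)\bigr) \cdot \frac1p \cdot \frac{1-2p}{1-p} \cdot
\frac{1-2p}{2-3p} \enspace .
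\]
The last three factors decrease with $p$. Their product exceeds $1.607$ at
$p=0.2$ and $1.256$ at $p = 0.23$. This proves Claim~1.

Lemma~\ref{lem:random} alone does not bring the expected number of survivors
below $1$ in the whole range of $p$. However, one survivor at the very end
requires a large number of survivors a few blocks earlier.\footnote{Counting
projections backwards is an idea of Ferri et al.~\cite{FGHHT2024}, who go
from one sample size to the next smaller one; see also~\cite{HKST2024}. We
stay within a single size.} Let $J = \lceil \log n \rceil$.
\begin{description}
\item[Claim 2:] If the cost exceeds $s+1$, then
$\log |U_{n-J}| \ge \frac{H(p)}{1-p}\, n - O(\log n)$.
\end{description}
In this case $U_n \neq \eset$. By~(\ref{eq:step}), Lemma~\ref{lem:checksum}
and~(\ref{eq:shearer}), we have $\log|U_{i-1}| \ge a + q \log|U_i|$ for
$i = 1,\ldots,n$, where
\[
q = \frac{s-1}{n} \quad\mbox{and}\quad
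a = \log\left( \frac{n-2s}{s(s+1)} \binom{n}{s-1} \right)
= nH(p) \pm O(\log n) \enspace .
\]
Hence $\log|U_{n-J}| \ge a(1-q^J)/(1-q)$. Claim~2 follows because
$q^J \le 1/n$ and $q = p - 2/n$.

Now apply Lemma~\ref{lem:random} to the first $n-J$ blocks, with
$\varepsilon = \lambda/n$ and $\theta = (1-1/\lambda)n$. Then
$1+\varepsilon\theta = \lambda$. Since
$|C| \le \sum_{k \le s} 2^k\binom{n}{k} \le 2^{(H(p)+p)n}$ and
$\lambda^J = n^{O(1)}$, we obtain
\[
\Ex|U_{n-J}| \le n^{O(1)} \cdot 2^{(H(p)+p)n} \cdot e^{-\beta n}
\quad\mbox{for}\quad \beta = \ln\lambda - 1 + 1/\lambda \enspace .
\]
By Claim~2 and Markov's inequality, the cost exceeds $s+1$ with probability
at most $n^{O(1)} e^{(\alpha-\beta)n}$, where
\[
\alpha = \left(H(p) + p - \frac{H(p)}{1-p}\right)\ln 2
= \frac{p\,(1-p-H(p))}{1-p}\,\ln 2 \enspace .
\]
It remains to compare $\alpha$ and $\beta$. Note that $H(0.2) > 0.72$.
\begin{itemize}
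\item
If $p \le 0.2$, then $H(p) \ge 3.6p$ by concavity. Since
$p(1-4.6p) \le 1/18.4$, we get $\alpha \le \ln 2/(18.4 \cdot 0.8) < 0.05$,
whereas $\beta > 0.09$.
\item
If $0.2 < p \le 0.23$, then $1-p-H(p) < 0.08$ and $p/(1-p) < 0.3$. So
$\alpha < 0.024 \ln 2 < 0.017$, whereas $\beta > 0.023$.
\end{itemize}
In both cases the probability is at most
$n^{O(1)}e^{-0.006n} \le e^{-n/200}$.
\end{proof}

\subsection{All Orderings of the Concepts} \label{subsec:worst}

Let $s = \SMN(C)$, $j \ge 0$ and $k = s+j+2 \le n/4$. For non-empty
$U \seq C$, (\ref{eq:hall}) and~(\ref{eq:three-eight}) give
$N_{k-2}(U) \ge 3^j N_s(U) \ge \frac23 \cdot 3^j |U|$. Hence
Lemma~\ref{lem:checksum} yields
\begin{equation} \label{eq:higher}
|\Gamma(U) \cap B_{k,r}| > \frac{3^{j-1} n}{k^2}\, |U| \enspace .
\end{equation}

\begin{theorem} \label{th:worst}
Let $n$ be large and fix a checksum ordering. For every class $C \seq 2^X$
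with $s = \SMN(C) \ge 1$ and every ordering of $C$, the greedy matching has
cost at most $s + \lceil \log_3 s \rceil + 3$.
\end{theorem}

\begin{proof}
Take $j = \lceil \log_3 s \rceil + 1$ and $k = s+j+2$. Then $k \le 4s$, and
$k \le n/4$ by Remark~\ref{rem:023}. So $3^{j-1}n/k^2 \ge 4s/k \ge 1$.
By~(\ref{eq:higher}), the $n$ blocks $B_{k,r}$ are $\varepsilon$-expanding
for some $\varepsilon > 1$. Lemma~\ref{lem:arbitrary} gives
$|U_n| \le 2^n(1+\varepsilon)^{-n} < 1$. Thus no concept receives a sample of
size greater than $k$.
\end{proof}

Inequality~(\ref{eq:higher}) also gives a variant of
Theorem~\ref{th:typical} that does not require $n$ to be large.

\begin{remark}
If $s+2 \le n/4$, then a checksum ordering and a random ordering of $C$ yield
cost at most $s+2$ with probability at least $1 - 0.85^n$. Indeed, the blocks
$B_{s+2,r}$ are $\frac{16}{3n}$-expanding, and Lemma~\ref{lem:random} with
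$\theta = \frac{13}{16}n$ gives
$\Ex|U_n| \le (\frac38 e^{13/16})^n \le 0.85^n$.
\end{remark}

In~\cite{HKST2024}, the samples are listed in shortlex order. We do not know
whether Theorem~\ref{th:typical} holds for this order, but a relative of
Theorem~\ref{th:worst} does.

\begin{remark}
Write samples as words in $\{0,1,*\}^n$, where $*$ marks an absent instance,
and sort those of equal size lexicographically with $0<1<*$. For large $n$,
every ordering of a non-empty class $C$ then yields cost at most
$k = \SMN(C)+2d+1$, where $d = \lceil \log(1+\log|C|) \rceil$.
\end{remark}

\begin{proof}
Let $s = \SMN(C)$, and let the samples choose their partners. For a word $v$
of length $|v| \le d$, let $B_v$ be the set of samples of size $k$ with
prefix $v$, and let $C_v$ be the set of concepts in $C$ consistent with $v$.
We claim that the number of unmatched concepts in $C_v$ drops by a factor of
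at least $2^{2^{d-|v|}}$ while $B_v$ is processed. For the empty word this
factor exceeds $|C|$, as desired.

Let $|v|=d$ and $U \seq C_v$. Define $N'_t$ like $N_t$, but over the last
$n-d$ instances. Since $k \le (n-d)/4$, we get from~(\ref{eq:hall})
and~(\ref{eq:three-eight}) that
\[
|U| \le 3^d \sum_{t \le s} N'_t(U) \le 3^{d+1} N'_s(U) \le N'_{k-d}(U)
\le |\Gamma(U) \cap B_v| \enspace .
\]
The samples in $B_v$ have no neighbors outside $C_v$, so the factor $2$
follows as in~(\ref{eq:step}). For $|v|<d$, the sets $B_{v0}$, $B_{v1}$ and
$B_{v*}$ are processed in turn. Since $C_v$ is the disjoint union of $C_{v0}$
and $C_{v1}$, and $C_{v*} = C_v$, the factor gets squared.
\end{proof}

\section{Lower Bounds on the Cost} \label{sec:lower}

Sections~\ref{subsec:plus-one} and~\ref{subsec:online} show that the excess
$1$ in Theorem~\ref{th:typical} and the logarithmic order of the excess in
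Theorem~\ref{th:worst} cannot be improved by ordering the samples
differently. Section~\ref{subsec:bad} shows that both theorems fail for
arbitrary admissible orderings.

\subsection{One Additional Example is Needed} \label{subsec:plus-one}

\begin{theorem} \label{th:plus-one}
For large $n$ and every admissible ordering, there is a class $C \seq 2^X$
such that at most a fraction $(3/4)^{\lfloor n/4 \rfloor}$ of the orderings
of $C$ yield a greedy matching of cost $\SMN(C)$.
\end{theorem}

\begin{proof}
Among the last $\lfloor n/2 \rfloor$ samples of size $1$, select
$\lfloor n/4 \rfloor$ with distinct instances and call them special. For each
of the $2n+1$ samples $S$ of size at most $1$, choose a concept $c_S$ that is
consistent with $S$ but with no special sample other than $S$. There are at
least $2^{3n/4-1}$ candidates for each $S$, so the $c_S$ can be chosen
distinct. They form a class $C$ with $\SMN(C) = 1$.

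A $C$-saturating matching of cost $1$ uses all $2n+1$ samples. It therefore
matches each special $S$ with $c_S$. At least $n/2+1$ neighbors of $c_S$,
including the empty sample, precede $S$. So a greedy matching can have cost
$1$ only if none of these $\lfloor n/4 \rfloor$ concepts is among the first
$\lceil n/2 \rceil+1 > |C|/4$ concepts of the ordering.
\end{proof}

\subsection{Online Procedures} \label{subsec:online}

An \emph{online procedure} knows $X$ but not $C$. It receives the concepts of
$C$ one at a time and must assign an unused consistent sample to each of them
before it sees the next one. It may use random bits. The greedy procedure for
a fixed ordering of the samples is a deterministic online procedure.

\begin{theorem} \label{th:online}
Let $s$ be large and $n = 5s$. For every online procedure, there is an
ordered class $C \seq 2^X$ with $\SMN(C) \le s+1$ on which, with probability
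at least $1/2$, the procedure has cost greater than $s + \frac29\log s - 3$.
\end{theorem}

\begin{proof}
The concepts will come from a random decreasing chain of
subcubes.\footnote{Random nested sets are the classical device for lower
bounds in online assignment~\cite{ANR1995}. Two difficulties are specific to
our setting: the concepts must be distinct, and the samples do not all have
the same chance of surviving a step of the chain.} For a sample $F$, let
$Q(F) \seq 2^X$ be the set of all concepts consistent with $F$. Set
$D = \lfloor s^{2/3} \rfloor$ and $F_0 = \eset$. For $i=1,\ldots,D$, let
$F_i = F_{i-1} \cup \{(x_i,b_i)\}$, where $(x_i,b_i)$ is uniformly random
subject to $x_i \notin \dom(F_{i-1})$. The numbers
\[
\nu_{i,t} = N_t(Q(F_i)) = \sum_a \binom{i}{a} \binom{n-i}{t-a} 2^{t-a}
\]
do not depend on the chain. Throughout, $t \le n/4$. Given $F_i$ with $i<D$,
a sample $S \in \Gamma_t(Q(F_i))$ stays in $\Gamma_t(Q(F_{i+1}))$ with
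probability
\[
w(S) = 1 - \frac{t - |S \cap F_i|}{2(n-i)} \ge \frac34 \enspace .
\]
The average of $w$ over $\Gamma_t(Q(F_i))$ equals
$\bar w = \nu_{i+1,t}/\nu_{i,t}$. In particular
$\nu_{i+1,t} \ge \frac34 \nu_{i,t}$.

Before the chain is drawn, we color some of the concepts in $2^X$. Let
$\pi_i = \frac16 \nu_{i,s} 2^{i-n}$ for $i=1,\ldots,D$. We have
$\binom{n}{s} \le \nu_{i,s} \le 2^s\binom{n}{s}$ and $H(0.2)+0.2 < 1$, so
$\sum_i \pi_i \le 1$. Give each concept independently color $i$ with
probability $\pi_i$, and no color with the remaining probability. If
$|F| \le s+D$, then the expected number of concepts of color $i$ in $Q(F)$ is
\[
\pi_i 2^{n-|F|} \ge \frac16 \binom{n}{s} 2^{-s-D} = 2^{\Omega(n)} \enspace .
\]
There are at most $3^n D$ such pairs $(F,i)$. By Chernoff's bound, we can fix
a coloring in which all these counts are within a factor $2$ of their
expectations.

In phase $i = 1,\ldots,D$, we present the set $C_i$ of all concepts of color
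$i$ in $Q(F_i)$, in lexicographic order. The sets $C_i$ are disjoint, and
$|C_i| \ge \nu_{i,s}/12$. Let $C$ be their union.
\begin{description}
\item[Claim 1:] $\SMN(C) \le s+1$ for every chain.
\end{description}
Partition $C$ into the parts $P_j = C \cap Q(F_{j-1} \cup \{(x_j,1-b_j)\})$
for $j=1,\ldots,D$ and the part $C \cap Q(F_D)$. Each part has the form
$C \cap Q(F)$ and contains only colors $i \le j$, where $j = |F|$. Let $U$ be
a subset of this part. For $A \seq X$ of size $s$, put
$f(A) = |A \sm \dom(F)|$. The number of concepts in $U$ with a given
restriction to $A$ is at most
\[
2 \sum_{i \le j} \pi_i 2^{n-j-f(A)}
= \frac{2^{-f(A)}}{3} \sum_{i \le j} \nu_{i,s} 2^{i-j}
\le \frac{2^{-f(A)}\nu_{j,s}}{3} \sum_{i \le j} \left(\frac23\right)^{j-i}
\le 2^{-f(A)} \nu_{j,s} \enspace .
\]
Hence $N_s(U) \ge |U| \sum_A 2^{f(A)}/\nu_{j,s} = |U|$. By Hall's theorem,
each part has a saturating matching into the samples of size exactly $s$. For
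every $j$, insert $(x_j,1-b_j)$ into those samples used for $P_j$ that do not
contain it yet. The samples within a part remain distinct and consistent with
their concepts. Samples from different parts are now distinct as well: the
first example of the chain that a sample contradicts, or the absence of such
an example, identifies its part. This proves Claim~1.
\begin{description}
\item[Claim 2:] For $i<D$, the average of $|w(S)-\bar w|$ over
$S \in \Gamma_t(Q(F_i))$ is at most $\sqrt{D}/n$.
\end{description}
Let $S$ be uniform in $\Gamma_t(Q(F_i))$ and $Z = |S \cap F_i|$. The formula
for $\nu_{i,t}$ shows that, for $0 \le a \le \min\{i,t\}$,
\[
(a+1)\Pr[Z=a+1] = h(a)\Pr[Z=a] \quad\mbox{with}\quad
h(a) = \frac{(i-a)(t-a)}{2(n-i-t+a+1)} \enspace .
\]
Thus $\Ex[Z] = \Ex[h(Z)]$ and $\Ex[Z(Z-1)] = \Ex[Z\,h(Z)]$. Since $h$ is
non-increasing in this range, $Z$ and $h(Z)$ have non-positive covariance. So
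$\Ex[Z(Z-1)] \le \Ex[Z]^2$, which means that
$\mathrm{Var}[Z] \le \Ex[Z] \le D$. Claim~2 follows because
$w(S) - \bar w = (Z-\Ex[Z])/(2(n-i))$ and $2(n-i) \ge n$.

Let $\varphi_{i,t}$ be the fraction of $\Gamma_t(Q(F_i))$ that the procedure
has used by the end of phase $i$, with $\varphi_{0,t}=0$. Let $z_{i,t}$ be
the number of samples of size $t$ that it uses during phase $i$. All of these
lie in $\Gamma_t(Q(F_i))$. Condition on the history up to the end of phase
$i$. By Claim~2, the expected fraction of $\Gamma_t(Q(F_{i+1}))$ that is
already used at this point is
\[
\frac{1}{\bar w\,\nu_{i,t}} \sum_{S \in \Gamma_t(Q(F_i)) \text{ used}} w(S)
\ \ge\ \varphi_{i,t} - \frac{4\sqrt{D}}{3n} \enspace .
\]
Therefore $\Ex[\varphi_{i+1,t}] \ge \Ex[\varphi_{i,t}] +
\Ex[z_{i+1,t}]/\nu_{i+1,t} - 4\sqrt{D}/(3n)$. We sum over $i$ and use
$\varphi_{D,t} \le 1$ and $4D^{3/2}/(3n) \le 1$ to get
\[
\sum_{i=1}^D \frac{\Ex[z_{i,t}]}{\nu_{i,t}} \le 2 \enspace .
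\]
Let $k = s + \lfloor \log_8(D/72) \rfloor$, so that $s \le k \le n/4$.
By~(\ref{eq:three-eight}), $\nu_{i,t} \le 3^{t-k}8^{k-s}\nu_{i,s}$ for
$t \le k$. Hence
\[
\Ex\left[ \sum_{i=1}^D \sum_{t=0}^k \frac{z_{i,t}}{\nu_{i,s}} \right]
\le 2 \cdot 8^{k-s} \sum_{t=0}^k 3^{t-k} \le 3 \cdot 8^{k-s}
\le \frac{D}{24} \enspace .
\]
If the cost is at most $k$, then the double sum equals
$\sum_i |C_i|/\nu_{i,s} \ge D/12$. By Markov's inequality, this happens with
probability at most $1/2$. So there is a fixed chain for which, with
probability at least $1/2$, the cost is at least
$k+1 > s + \frac29\log s - 3$.
\end{proof}

\subsection{A Poor Choice of the Ordering} \label{subsec:bad}

Call an admissible ordering \emph{numerical} if samples of equal size are
sorted by increasing value of $\sum_{(x,1) \in S} 2^{-x}$. Under such an
ordering, shuffling the concepts does not even restore the worst-case bound
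of Theorem~\ref{th:worst}.

\begin{theorem} \label{th:bad}
Let $s$ be large and $n=5s$. There is a class $C \seq 2^X$ with
$\SMN(C) \le s$ such that, for every numerical ordering, all but a fraction
$2^{-n}$ of the orderings of $C$ yield a greedy matching of cost at least
$s + \lfloor \sqrt{s}/100 \rfloor$.
\end{theorem}

\begin{proof}
Set $g = \lfloor \sqrt{s}/100 \rfloor$ and $d = 256g$, so that
$2gd \le 0.011n$. For $\ell = 1,\ldots,2g$, let
$A_\ell = \{(\ell-1)d,\ldots,\ell d-1\}$, and let $Y_\ell$ be the set of
samples of size $s-g+\ell$ without a positive example in
$A_1 \cup\ldots\cup A_\ell$. In a numerical ordering, $Y_\ell$ precedes all
other samples of this size. Let $Y_0$ be the set of all samples of size at
most $s-g$.

The class $C$ consists of $n^3$ \emph{companions} for every
$S \in Y_0 \cup\ldots\cup Y_{2g}$. A companion of $S \in Y_\ell$ must be
consistent with $S$. If $\ell \ge 1$, it must also be $0$ on
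$A_1 \cup\ldots\cup A_{\ell-1}$ and $1$ on $A_\ell \sm \dom(S)$. For each
companion to be chosen, there are at least $2^{n-s-g-2gd} \ge 2^{0.78n}$
candidates. Each concept is a candidate at most
$n^3\sum_{t \le s+g}\binom{n}{t} \le 2^{0.73n}$ times. By Hall's theorem, we
can choose all companions distinct.
\begin{description}
\item[Claim:] $N_s(U) \ge |U|$ for all $U \seq C$. Hence $\SMN(C) \le s$.
\end{description}
Group the samples $S \in Y_\ell$ that have a companion in $U$ according to
$\ell$ and, if $\ell \ge 1$, according to $z = |\dom(S) \cap A_\ell|$. There
are at most $n$ groups, so one of them, say $Y$, has size at least $|U|/n^4$.
Since $2^g \ge n^4$, it suffices to show $N_s(U) \ge 2^g|Y|$. We
use~(\ref{eq:three-eight}) in each of three cases.
\begin{itemize}
\item
If $\ell = 0$, then
$|Y| \le \sum_{t \le s-g} N_t(U) \le \frac32 \cdot 3^{-g} N_s(U)
\le 2^{-g}N_s(U)$.
\item
If $\ell \ge 1$ and $z \le 192g$, extend each $S \in Y$ by $4g$ positive
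examples from $A_\ell \sm \dom(S)$. There are at least
$\binom{64g}{4g} \ge 16^{4g}$ ways to do so. Each extension lies in
$\Gamma(U)$ and determines $S$. The extensions have a common size between $s$
and $s+5g$. Thus $N_s(U) \ge 8^{-5g}16^{4g}|Y| = 2^g|Y|$.
\item
If $\ell \ge 1$ and $z > 192g$, delete from each $S \in Y$ its examples in
$A_\ell$, all of which are negative. This produces at least $2^{-d}|Y|$
samples in $\Gamma(U)$, of a common size at most $s-191g$. Thus
$N_s(U) \ge 3^{191g}2^{-256g}|Y| \ge 2^g|Y|$.
\end{itemize}
This proves the claim.

Give the concepts independent uniform arrival times in $[0,1]$. Divide
$[0,1]$ into equal epochs $0,\ldots,2g$, and each epoch into $2n$ equal
slots.\footnote{Reproducing an adversarial order within a random one by means
of multiplicities and time slots is also the method
of~\cite[Section~4.1]{IKLPP2024}.} There are at most $n^{3/2}$ slots. So,
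except with probability $3^n n^{3/2} \exp(-n^{3/2}) \le 2^{-n}$, every sample
in $Y_0 \cup\ldots\cup Y_{2g}$ has a companion arriving in every slot. Assume
that this is the case. We show by induction that all of $Y_\ell$ is occupied
at the end of epoch $\ell$.

Consider a slot of epoch $\ell$ and a sample $S \in Y_\ell$ that is still
free at its end. A companion $c$ of $S$ arrived in this slot and took a
sample $S'$ preceding $S$. If $\ell=0$, then clearly $S' \in Y_0$. If
$\ell \ge 1$, then all neighbors of $c$ of size less than $|S|$ lie in
$Y_0 \cup\ldots\cup Y_{\ell-1}$ and were occupied before. So $|S'| = |S|$,
and again $S' \in Y_\ell$. Different $S$ have different companions and hence
give different $S'$. Consequently every slot of the epoch at least halves the
number of free samples in $Y_\ell$. As $|Y_\ell| \le 3^n < 2^{2n}$, none is
left after $2n$ slots.

In particular, the samples in $Y_{2g}$ are matched, and their size is $s+g$.
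\end{proof}

\end{document}
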